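# When Is the Nearest-Neighbor Limit Law Uniform in Bandwidth?

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study the largest relative deviation, over a compact interval, of the univariate nearest-neighbor density estimator from its population counterpart. For continuous positive densities, this deviation is known to obey a sharp limit law in probability, uniformly over every bandwidth range $[a_n,b_n]$ with $b_n\to0$ and $na_n/\log n\to\infty$. We characterize, by a series test, all continuous distribution functions with this property. We then show that the property is strictly stronger than the same law along every nonrandom bandwidth sequence obeying these conditions. For the usual symmetric estimator, and densities lying between two positive constants of ratio $L$, uniformity in bandwidth multiplies the worst-case limiting constant by at most $(1+L)/2$. This factor is attained, already on $[n^{-1/5},2n^{-1/5}]$. For the one-sided estimator, the factor equals $1$ for such densities, and may be infinite for unbounded ones.

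AMS 2020 Classification: 62G07, 62G20, 62G30, 60F05.

Keywords and phrases: Nearest-neighbor estimator, uniform-in-bandwidth limit laws, discontinuous densities, series test, Sidon sets.

## 1 Introduction and Results

This paper deals with the random error of the *nearest-neighbor* [NN] density estimator when no smoothness is assumed. Let $X_1,X_2,\dots$ be independent real random variables with a common *continuous* distribution function [df] $\mathbb F$, and let $\mathbb F_n$ be the empirical df of the first $n$ of them. Fix $\theta\in[0,\frac12]$. The *window* of length $h$ at $x$ is the interval $(x-\theta h,\,x+(1-\theta)h]$. Its mass is
$$g_x(h):=\mathbb F(x+(1-\theta)h)-\mathbb F(x-\theta h),$$
and its empirical mass $g_{n,x}(h)$ is defined likewise from $\mathbb F_n$. For a bandwidth $\lambda>0$, set
$$R_\lambda(x):=\inf\{h>0:g_x(h)\ge\lambda\},\qquad R_{n,\lambda}(x):=\inf\{h>0:g_{n,x}(h)\ge\lambda\}.\tag{1}$$
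The NN estimator is $f_{n,\lambda}(x):=\lambda/R_{n,\lambda}(x)$, and its population counterpart is $M_\lambda(x):=\lambda/R_\lambda(x)$. The choice $\theta=\frac12$ gives the symmetric estimator, which goes back to Loftsgaarden and Quesenberry [9]. The choice $\theta=0$ gives the one-sided estimator studied by Ouadah [12].

Fix $I:=[C,D]\subset J:=[A,B]$ with $\mathbb F(A)<\mathbb F(C)<\mathbb F(D)<\mathbb F(B)$. A nonrandom range $\mathcal H_n=[a_n,b_n]$, with $0<a_n\le b_n$, is called *admissible* if
$$b_n\to0\quad\text{and}\quad na_n/\log n\to\infty.\tag{2}$$
A sequence $\lambda_n$ is admissible if $[\lambda_n,\lambda_n]$ is. With $\log_+u:=\log(u\vee e)$, put
$$\sigma_n(\lambda):=\Big\{\frac{2\log_+(1/\lambda)}{n\lambda}\Big\}^{1/2},\qquad T_n^\pm(\lambda):=\frac1{\sigma_n(\lambda)}\sup_{x\in I}\pm\Big\{\frac{f_{n,\lambda}(x)-M_\lambda(x)}{M_\lambda(x)}\Big\},$$
and $T_n:=T_n^+\vee T_n^-$. Consider the following two statements, each meant for both signs.

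**(U)** For every admissible range, $\sup_{\lambda\in\mathcal H_n}|T_n^\pm(\lambda)-1|=o_{\mathbb P}(1)$.

**(S)** For every admissible sequence, $T_n^\pm(\lambda_n)=1+o_{\mathbb P}(1)$.

Ouadah [12] obtained (U), for $\theta=0$ and $\theta=\frac12$, when $\mathbb F$ has a continuous positive density $f$ on $J$. She divides by $f(x)$ rather than $M_\lambda(x)$, which is equivalent under that assumption. We ask two questions. For which $\mathbb F$ does (U) hold? Does (U) say more than (S)?

The first answer depends on how $R_\lambda(x)$ responds to a change of $\lambda$. For $\lambda\ne\nu$, define the *slope*
$$w_x(\lambda,\nu):=\frac{\log R_\nu(x)-\log R_\lambda(x)}{\log\nu-\log\lambda}.$$
Choose $m_0$ with $2^{-m_0}<\min\{\mathbb F(C)-\mathbb F(A),\mathbb F(B)-\mathbb F(D)\}$. For $m\ge m_0$ and $0\le j<2^m$, set $I_{m,j}:=\{x\in I:j\le2^m\mathbb F(x)<j+1\}$ and
$$W_{m,j}:=\sup\big\{w_x(\lambda,\nu):x\in I_{m,j},\ 2^{-m-1}\le\lambda<\nu\le2^{-m}\big\},\tag{3}$$
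with $\sup\emptyset=0$. Finally, let
$$S_m(c):=\sum_{j}2^{-mc^2/W_{m,j}^2},\qquad\kappa:=\inf\Big\{c>0:\sum_{m\ge m_0}S_m(c)<\infty\Big\}.\tag{4}$$
Here a term equals $0$ if $W_{m,j}=0$ and $1$ if $W_{m,j}=\infty$, and $\inf\emptyset=\infty$.

**Theorem 1** *For every continuous df $\mathbb F$, we have $1\le\kappa\le\infty$, and (U) holds if and only if $\kappa=1$. More precisely:*

*(i) For every admissible range,*
$$\sup_{\lambda\in\mathcal H_n}T_n(\lambda)\le\kappa+o_{\mathbb P}(1).\tag{5}$$
*There is a sequence $b_n^*\to0$ such that $\sup_{\lambda\in\mathcal H_n}T_n^\pm(\lambda)\to\kappa$ in probability, for every admissible range with $a_n\le n^{-1/2}$ and $b_n\ge b_n^*$.*

*(ii) If $\kappa<\infty$, then $\mathbb F$ is absolutely continuous on $I$.*

*(iii) If $\mathbb F$ is absolutely continuous on $I$, then, for every admissible range,*
$$\inf_{\lambda\in\mathcal H_n}T_n^\pm(\lambda)\ge1-o_{\mathbb P}(1).\tag{6}$$

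The test shows that the two classical estimators react differently to zeros of the density.

**Corollary 1** *(i) If $\mathbb F$ has a density on $J$ which is bounded away from $0$ and has finite one-sided limits everywhere, then (U) holds for every $\theta$.*

*(ii) If $\theta>0$ and $\mathbb F$ has a bounded density on $J$ which is monotone on each of finitely many intervals covering $J$, then (U) holds, whatever the zeros of this density.*

*(iii) If $\theta=0$ and $\mathbb F'$ has essential infimum $0$ on every neighborhood of some $y$ with $\mathbb F(C)<\mathbb F(y)<\mathbb F(D)$, then $\kappa=\infty$.*

We turn to the second question. Let $\kappa_0$ be the infimum of all $c$ such that $\mathbb P(T_n(\lambda_n)>c)\to0$ for every admissible sequence. Thus $\kappa_0$ is the worst-case constant for nonrandom bandwidths, and $\kappa/\kappa_0$ is the cost of uniformity.

**Theorem 2** *Assume that $\mathbb F$ has a density $f$ on $J$ with $a\le f\le La$, for some $a>0$ and $1\le L<\infty$. Then*
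$$\kappa_0\le\kappa\le\Pi\,\kappa_0,\qquad\text{where }\ \Pi:=1+\theta(L-1).\tag{7}$$
*In particular, for such densities, (S) and (U) are equivalent when $\theta=0$.*

The next result shows that $\Pi$ cannot be improved, and that boundedness cannot be dropped when $\theta=0$.

**Theorem 3** *(i) Let $0<\theta\le\frac12$ and $L>1$. There are intervals $I\subset J$, and a density taking only the values $1$ and $1/L$ on $J$, for which (S) holds, while*
$$\sup_{\lambda\in\mathcal H_n}T_n^\pm(\lambda)\xrightarrow{\ \mathbb P\ }1+\theta(L-1)$$
*for every admissible range with $b_n\ge n^{-1/3}$ and $\liminf b_n/a_n>1$.*

*(ii) Let $\theta=0$. There are intervals $I\subset J$, and an unbounded density $f\ge1$ on $J$, for which (S) holds and $\kappa=\infty$.*

**Remark 1** 1° In Theorem 3(i), the error is amplified when both ends of a window fall where the density is low. We place these low points on a Sidon set, so that any one bandwidth fits very few pairs of them. A random bandwidth can select the pair between which the sample fluctuates most. The proof yields a sample-dependent $\hat\lambda_n\in[n^{-1/5},2n^{-1/5}]$ with $T_n^+(\hat\lambda_n)\to\Pi$ in probability. We make no claim about the selectors in common use.

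2° This effect is not due to noninteger values of $n\lambda$. When $a\le f\le La$, rounding $n\lambda$ upwards leaves $R_{n,\lambda}$ unchanged and alters $\log R_\lambda$ by at most $L/(n\lambda)=o(\sigma_n(\lambda))$.

3° For each $\theta$, every value of $\kappa$ in $[1,\infty]$ occurs. Finite values are given by the two-valued densities of §2.6, and the value $\infty$ by Theorem 1(ii).

4° The necessity of $\kappa=1$ is proved with slowly decreasing bandwidths, which (2) allows. We do not characterize the df's for which the law holds on one prescribed range.

Limit laws for NN estimators along a single bandwidth sequence are due to Mack [10] and Deheuvels and Mason [2], among others. Uniform-in-bandwidth versions were given by Viallon [17] and Ouadah [12]. The latter rests on Deheuvels and Ouadah [3], and is the closest work to ours. All these NN laws assume at least a continuous positive density. Zhao and Lai [18] give sup-norm rates, without exact constants, for classes of smooth densities. Upper bounds uniform in bandwidth, with no continuity assumption, are available for kernel estimators (see Einmahl and Mason [4] and Portier [13]). Giné, Koltchinskii and Zinn [6] found necessary and sufficient conditions for weighted kernel laws along one bandwidth sequence. We know of no earlier characterization of (U), nor of an example separating (U) from (S).

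Series tests for moduli of continuity go back to Chung, Erdős and Sirao [1]. The principle that a set of dimension $d$ carries fluctuations of relative size $\sqrt d$ comes from the theory of fast points (Orey and Taylor [11], Khoshnevisan, Peres and Xiao [8]). The Sidon sets we use are those of Erdős and Turán [5].

Preliminaries are collected in §2.1. Theorem 1 is proved in §2.2 and §2.3, and the other results in §2.4–§2.6.

## 2 Proofs

### 2.1 Some Useful Facts

We work on a complete probability space, and abbreviate "with probability tending to $1$" to w.h.p. Let $Q$ be the quantile function of $\mathbb F$. We take $X_i=Q(U_i)$, with $U_1,U_2,\dots$ independent and uniform on $(0,1)$. Then $\mathbb F_n=\mathbb U_n\circ\mathbb F$, where $\mathbb U_n$ is the empirical df of $U_1,\dots,U_n$. Set $\alpha_n(t):=n^{1/2}(\mathbb U_n(t)-t)$. For $\Delta=(s,t]\subset[0,1]$, of length $|\Delta|$, put
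$$Z_n(\Delta):=\frac{\alpha_n(t)-\alpha_n(s)}{|\Delta|^{1/2}},\qquad\zeta_n(\Delta):=\frac{Z_n(\Delta)}{\{2\log_+(1/|\Delta|)\}^{1/2}}.$$

In the next fact, (i) is Bernstein's inequality. Part (ii) follows from the same exponential bound and Doob's inequality for the martingale $\alpha_n(t)/(1-t)$ (see §11.1 in [14]). Part (iii) is Kolmogorov's lower exponential bound (Theorem 5.2.2 in [16]). Part (iv) follows from the negative association of multinomial counts [7].

**Fact 1** *(i) For $u\ge0$, $\mathbb P(|Z_n(\Delta)|>u)\le2\exp\{-u^2/(2+u/\sqrt{n|\Delta|})\}$.*

*(ii) If $0<s'-s\le a\le\frac12$ and $0\le y\le a\sqrt n$, then*
$$\mathbb P\Big(\sup_{s\le t\le s'}|\alpha_n(t)-\alpha_n(s)|>y\Big)\le2\exp\{-y^2/(10a)\}.$$

*(iii) For each $\varepsilon>0$, there is an $\eta>0$ such that $\mathbb P(\pm Z_n(\Delta)>u)\ge e^{-(1+\varepsilon)u^2/2}$ whenever $|\Delta|\le\eta$ and $1/\eta\le u\le\eta\sqrt{n|\Delta|}$.*

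*(iv) For disjoint $\Delta_i$ and a common sign, $\mathbb P(\pm Z_n(\Delta_i)\le u_i\ \forall i)\le\prod_i\mathbb P(\pm Z_n(\Delta_i)\le u_i)$.*

**Fact 2** (Slepian [15]) *Let $Y$ and $Y'$ be centered Gaussian vectors with the same variances, and $\mathbb EY_iY_k\le\mathbb EY_i'Y_k'$ for $i\ne k$. Then $\mathbb P(Y_i\le u_i\ \forall i)\le\mathbb P(Y_i'\le u_i\ \forall i)$.*

For $x\in I$ and $0<\nu\le2^{-m_0}$, the continuity of $\mathbb F$ gives $g_x(R_\nu(x))=\nu$. Hence $R_\nu(x)$ is positive and strictly increasing in $\nu$, and the corresponding window lies in $J$. The intervals
$$\Delta(x,\nu):=\big(\mathbb F(x-\theta R_\nu(x)),\ \mathbb F(x+(1-\theta)R_\nu(x))\big]$$
have length $\nu$, increase with $\nu$, and contain $\mathbb F(x)$ in their closure. Moreover,
$$g_{n,x}(R_\nu(x))=\nu+\sqrt{\nu/n}\;Z_n(\Delta(x,\nu)),\tag{8}$$
and, by (1),
$$g_{n,x}(h)\ge\lambda\ \Rightarrow\ R_{n,\lambda}(x)\le h,\qquad g_{n,x}(h)<\lambda\ \Rightarrow\ R_{n,\lambda}(x)\ge h.\tag{9}$$

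Throughout, $\mathcal H_n$ is admissible, so that $\sigma_n\to0$ uniformly on $\mathcal H_n$. Since $f_{n,\lambda}/M_\lambda=R_\lambda/R_{n,\lambda}$, an upper or lower bound $c\,\sigma_n(\lambda)$ for $\pm\log(R_\lambda/R_{n,\lambda})$ gives the same bound for $\pm(f_{n,\lambda}/M_\lambda-1)$, with $c+o(1)$ in place of $c$. We use this without further mention.

Set $G_{m,j}:=[(j-4)2^{-m},(j+5)2^{-m}]\cap[0,1]$. This interval contains $\Delta(x,\nu)$ for $x\in I_{m,j}$ and $\nu\le2^{2-m}$. Let
$$Z^*_{m,j}:=\sup\{|Z_n(\Delta)|:\Delta\subset G_{m,j},\ |\Delta|\ge2^{-m-3}\}.$$

**Lemma 1** *For each $\varepsilon\in(0,1)$, there are $K,\eta>0$, depending only on $\varepsilon$, such that*
$$\mathbb P(Z^*_{m,j}>u)\le Ke^{-(1-\varepsilon)u^2/2}\quad\text{for }0\le u\le\eta\sqrt{n2^{-m}}.$$

**Proof.** Put $h=2^{-m-3}$ and $\gamma=\varepsilon^2/1000$. Cut $G_{m,j}$ into $\lceil72/\gamma\rceil$ equal pieces, each of length at most $\gamma h$. Let $\omega$ be the largest, over these pieces, of the suprema in Fact 1(ii). Given $\Delta\subset G_{m,j}$ with $|\Delta|\ge h$, let $\Delta'$ be the union of the pieces contained in $\Delta$. Then $|\Delta'|\ge h/2$ and
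$$|Z_n(\Delta)|\le|Z_n(\Delta')|+3\omega/\sqrt h.$$
Apply Fact 1(i), at level $(1-\varepsilon/4)u$, to each possible $\Delta'$. Apply Fact 1(ii), with $a=\gamma h$ and $y=\varepsilon u\sqrt h/12$, to each piece. For small $\eta$, each probability is at most $2e^{-(1-\varepsilon)u^2/2}$, and their number depends only on $\varepsilon$. □

We also need a crude oscillation bound. For each fixed $\gamma\in(0,1]$, w.h.p.,
$$|\alpha_n(t)-\alpha_n(s)|\le20\{\gamma\lambda\log(1/\lambda)\}^{1/2}\quad\text{for all }\lambda\in\mathcal H_n\text{ and }|t-s|\le\gamma\lambda.\tag{10}$$
Indeed, apply Fact 1(ii), with $y^2=20a\log(1/a)$, to all dyadic intervals of length $a\in[\gamma a_n,2\gamma b_n]$. The total failure probability is at most $8b_n$. Outside the failure event, the left side of (10) is at most $3y$, for the dyadic $a\in[\gamma\lambda,2\gamma\lambda)$.

**Lemma 2** *Fix $\eta>0$. W.h.p., for all $x\in I$ and $\lambda\in\mathcal H_n$,*
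$$R_{\nu_-}(x)\le R_{n,\lambda}(x)\le R_{\nu_+}(x),\quad\text{where }\ \nu_\pm:=\lambda\exp\big\{\sigma_n(\lambda)\big(-\zeta_n(\Delta(x,\lambda))\pm\eta\big)\big\}.$$

**Proof.** Write $\zeta=\zeta_n(\Delta(x,\lambda))$ and $\sigma=\sigma_n(\lambda)$. By (10) with $\gamma=1$, we have $|\zeta|\le15$ w.h.p. Thus $\nu_\pm=\lambda+\lambda\sigma(-\zeta\pm\eta+o(1))$, uniformly. The endpoints of the nested intervals $\Delta(x,\nu_\pm)$ and $\Delta(x,\lambda)$ then differ by $o(\lambda)$. By (8) and (10), for any fixed $\gamma$, w.h.p.,
$$|g_{n,x}(R_{\nu_\pm}(x))-\nu_\pm-\lambda\sigma\zeta|\le30\sqrt\gamma\,\lambda\sigma.$$
Choose $\gamma$ with $30\sqrt\gamma<\eta/2$, and apply (9). □

**Lemma 3** *Let $0<z<\sqrt d$. There is an $\eta>0$ such that, for all large $n$, all $h\in\mathcal H_n$, and every nonrandom family of at least $h^{-d}$ disjoint intervals $\Delta_i$ with lengths in $[h,2h]$,*
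$$\mathbb P\big(\max_i\pm\zeta_n(\Delta_i)\le z\big)\le\exp(-h^{-\eta}).$$

**Proof.** Choose $\varepsilon>0$ with $\eta:=d-(1+\varepsilon)z^2>0$. By (2) and Fact 1(iii), $\mathbb P(\pm\zeta_n(\Delta_i)>z)\ge h^{(1+\varepsilon)z^2}$. Now use Fact 1(iv). □

### 2.2 Proof of Theorem 1 - I

This section identifies $\kappa$ as the exact upper constant. Write $W_m(x):=W_{m,j}$ for $x\in I_{m,j}$, and $\mathcal M_n:=\{m:a_n/2\le2^{-m}\le4b_n\}$.

**Lemma 4** *If $c>0$ and $\sum_{m\in\mathcal M_n}S_m(c)\to0$, then $\sup_{\lambda\in\mathcal H_n}T_n(\lambda)\le c+o_{\mathbb P}(1)$.*

**Proof.** For large $n$, all $W_{m,j}$ with $m\in\mathcal M_n$ are finite. Fix $c<c'<c''$, and apply Lemma 1 with $(1-\varepsilon)c'^2=c^2$. Outside an event of probability at most $K\sum_{m\in\mathcal M_n}(S_m(c)+2^{-3m})=o(1)$, we have
$$Z^*_{m,j}\le\frac{c'\sqrt{2m\log2}}{W_{m,j}\vee(c/2)}\quad\text{for all }m\in\mathcal M_n\text{ and all }j.\tag{11}$$
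By (2), these thresholds lie in the range allowed by Lemma 1.

Take $x\in I$ and $\lambda\in\mathcal H_n\cap[2^{-m-1},2^{-m}]$. Put
$$w:=\max\{c/2,W_{m-1}(x),W_m(x),W_{m+1}(x)\},\qquad\nu_\pm:=\lambda\exp\{\pm c''\sigma_n(\lambda)/w\}.$$
Uniformly, $\nu_\pm/\lambda\to1$ and $|\nu_\pm-\lambda|=(1+o(1))c''\lambda\sigma_n(\lambda)/w$. The bound (11) applies to $\Delta(x,\nu_\pm)$ at each of the levels $m-1$, $m$ and $m+1$. So, by (8), for large $n$,
$$|g_{n,x}(R_{\nu_\pm}(x))-\nu_\pm|\le\sqrt{\nu_\pm/n}\ \frac{c'\sqrt{2(m+1)\log2}}{w}<|\nu_\pm-\lambda|.$$
By (9), $R_{\nu_-}(x)\le R_{n,\lambda}(x)\le R_{\nu_+}(x)$. All slopes at $x$ within $[\lambda/2,2\lambda]$ are at most $w$. Hence $|\log(R_{n,\lambda}(x)/R_\lambda(x))|\le c''\sigma_n(\lambda)$. □

**Lemma 5** *Let $0<c<\kappa$ and $b,\delta>0$. There is an $a\in(0,b)$ such that*
$$\limsup_{n\to\infty}\mathbb P\Big(\sup_{a\le\lambda\le b}T_n^\pm(\lambda)\le c\Big)\le\delta.$$

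**Proof.** Fix $c<c_1<c_2<c_3<\kappa$. Choose $\eta\in(0,\frac12)$ with $c_2<c_3\sqrt{1-2\eta}$, and an integer $p$ with $2^{(1-p)/2}\le\eta$.

The series in (4) diverges at $c_3$. For each $i=(m,j)$ with $I_{m,j}\ne\emptyset$, we may therefore choose a finite $w_i\in(0,W_{m,j})$ so that, with $v_i:=\sqrt{2m\log2}/w_i$,
$$\sum_i\exp(-c_3^2v_i^2/2)=\infty.\tag{12}$$
We keep only one class of indices with $m$ fixed modulo $p$ and $j$ fixed modulo $4$, chosen so that (12) persists. Discarding finitely many indices, we also assume that $2^{-m}\le b\wedge\eta$ and $(m+1)/m<c_2/c_1$.

For each $i$, there are $x_i\in I_{m,j}$ and $[\lambda_i,\nu_i]\subset[2^{-m-1},2^{-m}]$ with $w_{x_i}(\lambda_i,\nu_i)>w_i$. Whenever such an interval is subdivided, one of the parts again has slope above $w_i$. We may thus assume that $\nu_i/\lambda_i\le c_2/c_1$. Subdividing once more, into parts of equal logarithmic length, we find $[\lambda',\nu']\subset[\lambda_i,\nu_i]$, depending on $i$ and $n$, such that, as $n\to\infty$,
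$$\log\frac{\nu'}{\lambda'}\sim\frac{c_1\sigma_n(\lambda_i)}{w_i},\qquad\log\frac{R_{\nu'}(x_i)}{R_{\lambda'}(x_i)}\ge(c_1-o(1))\,\sigma_n(\lambda_i).$$
The first relation gives $\nu'-\lambda'<c_2v_i\sqrt{\lambda'/n}$ for large $n$. Set $\Delta_i^+:=\Delta(x_i,\lambda')$ and $\Delta_i^-:=\Delta(x_i,\nu')$. Since $\sigma_n$ is decreasing, (8) and (9) show that, for large $n$,
$$\begin{aligned}Z_n(\Delta_i^+)>c_2v_i&\ \Rightarrow\ R_{n,\nu'}(x_i)\le R_{\lambda'}(x_i)\ \Rightarrow\ T_n^+(\nu')>c,\\-Z_n(\Delta_i^-)>c_2v_i&\ \Rightarrow\ R_{n,\lambda'}(x_i)\ge R_{\nu'}(x_i)\ \Rightarrow\ T_n^-(\lambda')>c.\end{aligned}\tag{13}$$

Fix a sign and a finite set $\mathcal A$ of indices. The intervals $\Delta_i^\pm$ of a common level $m$ are disjoint. At different levels, the ratio of the smaller length to the larger is at most $2^{1-p}$. Hence the variables $\pm Z_n(\Delta_i^\pm)$ have variances in $[1-\eta,1]$ and covariances at most $\eta$. By the central limit theorem, every subsequence has a further subsequence along which they converge jointly to a centered Gaussian vector obeying the same bounds.

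Let $s_i^2$ be the limiting variances. We compare this vector, by Fact 2, with $\sqrt\eta\,\xi+(s_i^2-\eta)^{1/2}\xi_i$, where $\xi$ and the $\xi_i$ are independent standard normal variables, with df $\Phi$. This yields
$$\limsup_{n\to\infty}\mathbb P\big(\pm Z_n(\Delta_i^\pm)\le c_2v_i\ \ \forall i\in\mathcal A\big)\le\mathbb E\prod_{i\in\mathcal A}\Phi\Big(\frac{c_2v_i+|\xi|}{\sqrt{1-2\eta}}\Big).$$
For each value of $\xi$, the quantity $1-\Phi((c_2v+|\xi|)/\sqrt{1-2\eta})$ exceeds a fixed positive multiple of $e^{-c_3^2v^2/2}$, for all $v\ge0$. By (12) and dominated convergence, the expectation is below $\delta$ for a suitable finite $\mathcal A$. In view of (13), it suffices to let $a$ be the smallest $2^{-m-1}$ with $(m,j)\in\mathcal A$. □

### 2.3 Proof of Theorem 1 - II

**Lemma 6** *If $\kappa<\infty$, then $\mathbb F$ is absolutely continuous on $I$.*

**Proof.** Let $\mu$ be the law of $X_1$, and take $c>\kappa$. Since $S_m(c)$ is bounded, only $O(2^{m/4})$ indices $j$ have $W_{m,j}>2c$. As $\mu(I_{m,j})\le2^{-m}$, the Borel–Cantelli lemma shows that, for $\mu$-almost every $x\in I$, we have $W_m(x)\le2c$ for all large $m$.

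Suppose that the singular part $\mu_s$ of $\mu$ charges $I$. Let $\tilde g_x(h):=\int_0^hg_x'(s)\,ds$ be the mass of the window under the absolutely continuous part of $\mu$. On the line, measures may be differentiated with respect to $\mu_s$ along arbitrary closed intervals containing the point. We can therefore choose $x$ as above so that, in addition,
$$h/g_x(h)\to0\quad\text{and}\quad\tilde g_x(h)/g_x(h)\to0\quad\text{as }h\downarrow0.\tag{14}$$
Near $0$, the map $\nu\mapsto R_\nu(x)$ is continuous, with slopes at most $2c$, and $g_x$ is its inverse. Thus $g_x'(s)\ge g_x(s)/(2cs)$ for almost every small $s$. Integrating over $[h/2,h]$ gives
$$\tilde g_x(h)\ge\frac{\log2}{2c}\,g_x(h/2).$$
By (14), $g_x(h/2)/g_x(h)\to0$. This forces $2^ig_x(2^{-i})\to0$, which contradicts the first relation in (14). □

**Lemma 7** *If $\mathbb F$ is absolutely continuous on $I$, then (6) holds.*

**Proof.** Fix $\varepsilon\in(0,\frac13)$. The set $I\cap\{0<\mathbb F'<\infty\}$ has positive measure. Hence there are $a,r>0$, and a compact $E\subset I$ of positive measure, such that
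$$a\le\frac{\mathbb F(y+s)-\mathbb F(y)}{s}\le(1+\varepsilon)a\quad\text{for }y\in E,\ 0<|s|\le r.$$
The set $E':=\mathbb F(E)$ also has positive measure.

Suppose that $\lambda<ar$, and that $t$ and $t+\lambda$ both belong to $E'$. Write $t=\mathbb F(y)$ and $t+\lambda=\mathbb F(y+h)$, with $y,y+h\in E$. Then $h<r$ and $ah\le\lambda$. The point $x:=y+\theta h\in I$ has $R_\lambda(x)=h$ and $\Delta(x,\lambda)=(t,t+\lambda]$. Moreover, $|g_x((1+s)h)-\lambda|\le(1+\varepsilon)|s|\lambda$ for $|s|\le1$. It follows that
$$\Big|\frac{R_\nu(x)}{R_\lambda(x)}-1\Big|\ge\frac1{1+\varepsilon}\Big|\frac\nu\lambda-1\Big|\quad\text{for }0<\nu\le2\lambda.\tag{15}$$

We must find such windows, carrying a large fluctuation, for all $\lambda$ at once. Fix $\gamma\in(0,\frac12)$ so small that $(1-\varepsilon)(1+\gamma)^{-1/2}-40\sqrt\gamma>1-2\varepsilon$. By Lebesgue's density theorem, there are a set $E''$ of positive measure and $\lambda_0>0$ such that $[t,t+2\lambda]\setminus E'$ has measure less than $\gamma\lambda$, for all $t\in E''$ and $\lambda\le\lambda_0$. For such $t$ and $\lambda$,
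$$\text{some }t'\in[t,t+\gamma\lambda]\text{ satisfies }t'\in E'\text{ and }t'+\lambda\in E'.\tag{16}$$

Let $h_i:=(1+\gamma)^ia_n$. The set $E''$ contains at least $|E''|/(2h_i)$ points at mutual distances at least $h_i$. Apply Lemma 3, with $z=1-\varepsilon$ and $z^2<d<1$, and sum over $i$. W.h.p., for every $h_i\in\mathcal H_n$, some $t\in E''$ has $\pm\zeta_n((t,t+h_i])>1-\varepsilon$.

Given $\lambda\in\mathcal H_n\cap[h_i,h_{i+1})$, choose $t'$ by (16). The endpoints of $(t',t'+\lambda]$ are within $2\gamma\lambda$ of those of $(t,t+h_i]$. By (10) and the choice of $\gamma$, we get $\pm\zeta_n((t',t'+\lambda])>1-2\varepsilon$. Lemma 2, with $\eta=\varepsilon$, and (15) now give, w.h.p. and uniformly over $\mathcal H_n$,
$$T_n^\pm(\lambda)\ge\frac{1-3\varepsilon}{1+\varepsilon}-o(1).\qquad\square$$

**Proof of Theorem 1.** Lemma 4 gives (5), and Lemmas 6 and 7 give (ii) and (iii). If $\kappa<\infty$, both (5) and (6) apply, whence $\kappa\ge1$.

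Next, take $0<c_k\uparrow\kappa$ with $c_k<\kappa$. By Lemma 5, there are integers $n_k\uparrow\infty$ such that, for $n\ge n_k$, the supremum of $T_n^\pm$ over $[n^{-1/2},\,2^{-m_0}/k]$ exceeds $c_k$ with probability at least $1-1/k$. Setting $b_n^*:=2^{-m_0}/k$ for $n_k\le n<n_{k+1}$ completes the proof of (i).

Thus (U) implies $\kappa=1$. The converse follows from (5), (ii) and (iii). □

### 2.4 Proof of Corollary 1

Suppose that $\mathbb F$ has a density $f$ on $J$, and that $g_x'(h)>0$ for almost every $h$ at which $g_x(h)$ is small and positive. Then $\nu\mapsto R_\nu(x)$ is locally absolutely continuous for small $\nu$, and almost everywhere
$$\frac{\partial\log R_\nu(x)}{\partial\log\nu}=e(x,\nu):=\frac{M_\nu(x)}{\theta f(y_-)+(1-\theta)f(y_+)}.\tag{17}$$
Here $y_-<y_+$ are the endpoints of the window of length $R_\nu(x)$ at $x$, and $M_\nu(x)$ is the mean of $f$ over this window. In particular, $e(x,\nu)$ is at most the ratio $\sup f/\inf f$ over $[y_-,y_+]$.

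By (4), to prove that $\kappa=1$, it suffices to check two properties for large $m$. First, the $W_{m,j}$ are uniformly bounded. Second, for each $\varepsilon>0$, only $O(m)$ indices $j$ have $W_{m,j}>1+\varepsilon$.

(i) The density is bounded. After removing finitely many points, $J$ splits into intervals on each of which $\sup f/\inf f\le1+\varepsilon$. Both properties follow from (17).

(ii) Call the endpoints of the intervals of monotonicity *break points*. Suppose that $y_-$ and $y_+$ are not break points. The essential supremum of $f$ over the window is then one of $f(y_\pm)$, or a one-sided limit at a break point $b\in(y_-,y_+)$.

If $f(b+)>0$, then $f\ge f(b+)/2$ on a fixed right neighborhood of $b$. When $\nu$ is small, this neighborhood must contain $y_+$. The same reasoning applies to $f(b-)$ and $y_-$. Hence $M_\nu(x)\le2\max f(y_\pm)$. Thus (17) applies, and $W_{m,j}\le2/\theta$ for large $m$.

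Discard the $O(1)$ indices $j$ for which $G_{m,j}$ is within $2^{-m}$ of $\mathbb F(b)$ for some break point $b$. For each remaining $j$ with $I_{m,j}\ne\emptyset$, the set $\mathbb F^{-1}(G_{m,j})$ lies in an interval of monotonicity, and leaves mass at least $2^{-m}$ of this interval on either side. Therefore $f\ge2^{-m}/(B-A)$ on this set. These sets have bounded overlap, and on them $\log f$ ranges over an interval of length $O(m)$. By monotonicity, only $O(m)$ of them have $\sup f/\inf f>1+\varepsilon$.

(iii) Suppose that $\kappa<\infty$. For large $m$, all $W_{m,j}$ are finite, and some $x\in I$ has $\mathbb F(x)=\mathbb F(y)-\frac34 2^{-m}$. Since $R_\nu(x)=Q(\mathbb F(x)+\nu)-x$, the function $Q$ is Lipschitz near $\mathbb F(y)$. Hence $\mathbb F'$ is bounded away from $0$ near $y$, a contradiction. □

### 2.5 Proof of Theorem 2

The inequality $\kappa_0\le\kappa$ follows from (5). For the other one, we take many windows with large slopes, and give them a common mass by moving their left endpoints. After a change of scale, $1\le f\le L$ on $J$. By (17), $1/L\le W_{m,j}\le L$ whenever $I_{m,j}\ne\emptyset$.

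Fix $0<c<c_1<\kappa$ and $\varepsilon>0$. We have $S_m(c_1)\ge m^{-2}$ infinitely often, and
$$S_m(c)\ge2^{m(c_1^2-c^2)/L^2}S_m(c_1).$$
Hence $\limsup_mS_m(c)=\infty$. Cover $[1/L,L]$ by finitely many intervals $(w,(1+\varepsilon)w]$. For one of them, and for all $m$ in an infinite set $\mathcal N$, the $W_{m,j}$ in this interval contribute at least $1$ to $S_m(c)$. So, for $m\in\mathcal N$, at least $2^{md}$ indices $j$ have $W_{m,j}>w$, where
$$d:=\frac{c^2}{(1+\varepsilon)^2w^2}.$$
Necessarily $d\le1$.

For each such $j$, choose $x\in I_{m,j}$ and $\nu\in[2^{-m-1},2^{-m}]$ with $e(x,\nu)>w$ and $\mathbb F'(y_+)=f(y_+)$. Since $f(y_-)\ge1$,
$$M_\nu(x)>w\{\theta+(1-\theta)f(y_+)\}.\tag{18}$$
A proportion of these indices, bounded below in terms of $\varepsilon$ only, share a residue modulo $4$ and have $\nu$ in a common interval $[\lambda^{(m)},(1+\varepsilon)\lambda^{(m)}]$. Their windows are disjoint.

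Shorten each of these windows from the left, until its mass is $\lambda^{(m)}$. The result is the window, of length $h'$ say, at some $x'\in[x,y_+]$. With at most two exceptions, which we discard, $x'\in I$. Clearly $M_{\lambda^{(m)}}(x')\ge M_\nu(x)/(1+\varepsilon)$. As the right endpoint is still $y_+$,
$$\limsup_{s\to0}\frac{g_{x'}(h'+s)-g_{x'}(h')}{s}\le\theta L+(1-\theta)f(y_+)\le\Pi\,\{\theta+(1-\theta)f(y_+)\}.$$
Together with (18), this gives
$$\liminf_{\nu\to\lambda^{(m)}}w_{x'}(\lambda^{(m)},\nu)\ge\frac{w}{(1+\varepsilon)\Pi}.\tag{19}$$

Put $\lambda_n:=\lambda^{(m(n))}$, where $m(n)\to\infty$ within $\mathcal N$. Each $m$ involves finitely many points $x'$. By (19), if $m(n)$ increases slowly enough, then $\lambda_n\ge n^{-1/2}$ for large $n$, and, at all these points,
$$w_{x'}(\lambda_n,\nu)\ge\frac{w}{(1+\varepsilon)^2\Pi}\quad\text{for }0<|\log(\nu/\lambda_n)|\le\sigma_n(\lambda_n).$$
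The sequence $\lambda_n$ is admissible. By Lemma 3, for each $z<\sqrt d$, w.h.p. one of the $x'$ has $\zeta_n(\Delta(x',\lambda_n))>z$. By Lemma 2,
$$T_n^+(\lambda_n)\ge\frac{w\sqrt d}{(1+\varepsilon)^2\Pi}-o_{\mathbb P}(1)=\frac{c}{(1+\varepsilon)^3\Pi}-o_{\mathbb P}(1).$$
Letting $\varepsilon\downarrow0$ and $c\uparrow\kappa$, we obtain $\kappa_0\ge\kappa/\Pi$.

If $\theta=0$ and (S) holds, then $\kappa=\kappa_0=1$, and Theorem 1 gives (U). □

### 2.6 Proof of Theorem 3

In both examples, we specify a positive bounded function $q$ on $[0,1]$, and set $Q(t):=\int_0^tq(s)\,ds$. We take $J:=[0,Q(1)]$, $\mathbb F:=Q^{-1}$ on $J$, and $I:=[Q(\frac14),Q(\frac34)]$. The density is then given by $f(Q(t))=1/q(t)$.

**Proof of (i).** *Step 1: construction.* Fix $d\in(0,1)$. For $r\ge r_0$, with $r_0$ large, let $h_r:=e^{-\sqrt r}$, choose an odd prime $p_r\in[h_r^{-d},2h_r^{-d}]$, and put $u_r:=h_r/(rp_r)$. Following Erdős and Turán [5], set
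$$s_{r,k}:=rp_rk+(k^2\bmod p_r),\qquad0\le k<p_r.$$
The differences $s_{r,l}-s_{r,k}$, for $k<l$, are all distinct. Indeed, such a difference determines $l-k$, because $r\ge2$. It then determines $l^2-k^2$, and hence $l+k$, modulo $p_r$.

Set $\tau_{r_0}:=\frac13$ and $\tau_{r+1}:=\tau_r+p_rh_r$. As $r\to\infty$,
$$\sum_{i\le r}p_i=h_r^{-d+o(1)},\qquad\tau_\infty-\tau_r=h_r^{1-d+o(1)}.\tag{20}$$
We take $r_0$ so large that $\tau_\infty<\frac23$. The *block* $[\tau_r,\tau_{r+1})$ contains the $p_r$ intervals
$$\big[\tau_r+u_rs_{r,k},\ \tau_r+u_r(s_{r,k}+\tfrac13)\big],$$
which we call *dips*. They have two properties.

(a) The centers of consecutive dips of block $r$ are at a distance between $(1-1/r)h_r$ and $(1+1/r)h_r$.

(b) For each $\nu>0$ and each block, at most one pair of distinct dips contains two points, one in each dip, at distance $\nu$.

Let $q:=L$ on the dips and $q:=1$ elsewhere. Call $j$ *rough* at level $m$ if $q$ is not constant on $G_{m,j}$. By (20), applied with $h_r$ of the order of $2^{-m}$, there are at most $2^{md+o(m)}$ rough indices. We have $W_{m,j}\le L$ for these, and $W_{m,j}\le1$ for the others. Thus
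$$\kappa\le\max\{1,L\sqrt d\}.\tag{21}$$

*Step 2: ranges of bandwidths.* Let $\mathcal H_n$ be as in the statement. Since $h_{r+1}/h_r\to1$, we can choose $r=r(n)$ so that
$$[(1-1/r)h_r,(1+1/r)h_r]\subset[a_n\vee(b_n/2),\,b_n].$$
The $p_r-1$ intervals between consecutive centers of block $r$ are disjoint. By (a), they have the form $\Delta(x_k,\lambda_k)$, with $x_k\in I$ and $\lambda_k\in\mathcal H_n$. Because $b_n\ge n^{-1/3}$ and $u_r=h_r^{1+d+o(1)}$,
$$\lambda_k\sigma_n(\lambda_k)=O\big(h_r^2\sqrt{\log(1/h_r)}\big)=o(u_r).$$
So, for $|\log(\nu/\lambda_k)|\le\sigma_n(\lambda_k)$, both endpoints of $\Delta(x_k,\nu)$ stay in dips, while the dips fill a proportion $o(1)$ of this interval. By (17), $e(x_k,\nu)=L-o(1)$, uniformly.

Lemmas 2 and 3 now give $\max_kT_n^\pm(\lambda_k)\ge L\sqrt d-o_{\mathbb P}(1)$. Combined with (21) and Theorem 1, this proves that, for every $\theta\in[0,\frac12]$,
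$$\sup_{\lambda\in\mathcal H_n}T_n^\pm(\lambda)\xrightarrow{\ \mathbb P\ }\kappa=\max\{1,L\sqrt d\}.$$
From now on we take $d:=(\Pi/L)^2<1$, so that this limit equals $\Pi$.

*Step 3: nonrandom bandwidths.* Let $\lambda=\lambda_n$ be admissible, with $2^{-m-1}<\lambda\le2^{-m}$, and write $\sigma=\sigma_n(\lambda)$. By (6), we need only show that $T_n(\lambda)\le1+o_{\mathbb P}(1)$.

For $\nu\in[\lambda/2,2\lambda]$, call $j$ *$\nu$-resonant* if $G_{m,j}$ contains two points at distance $\nu$ lying in different dips. If $j$ is not $\nu$-resonant and $x\in I_{m,j}$, then
$$e(x,\nu)\le L/\Pi.\tag{22}$$
Indeed, if both endpoints of $\Delta(x,\nu)$ lie in one dip, then $e(x,\nu)=1$. Otherwise at most one of them lies in a dip. Since $\theta\le\frac12$, the denominator in (17) is then at least $\theta+(1-\theta)/L=\Pi/L$, while the numerator is at most $1$.

Uniformly in $\nu$, only $O(m^2)$ indices are $\nu$-resonant. To see this, let $r^*$ be the least $r$ with $\tau_\infty-\tau_r\le\lambda$. By (20), $r^*=O(m^2)$. Only $O(r^*)$ of the $G_{m,j}$ meet $[\tau_{r^*},\tau_\infty]$ or contain some $\tau_r$. Any other resonant $G_{m,j}$ lies within a single block $r<r^*$. It must contain the right endpoint of the left dip of the unique pair given by (b). This leaves $O(1)$ indices per block.

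Fix $\eta\in(0,\frac12)$, and let $V:=\{\nu:|\log(\nu/\lambda)|\le2\sigma\}$. Call $j$ *exceptional* if it is $\nu$-resonant on a subset of $V$ of $d\nu/\nu$-measure greater than $\eta\sigma$. Integrating the preceding count over $V$, we find only $O(m^2/\eta)$ exceptional indices.

The exceptional and rough indices form nonrandom sets. By Lemma 1 and a union bound, w.h.p., for all $j$ and all $x\in I_{m,j}$,
$$|\zeta_n(\Delta(x,\lambda))|\le\begin{cases}1+\eta&\text{in all cases,}\\ \sqrt d+\eta&\text{if $j$ is rough,}\\ \eta&\text{if $j$ is exceptional.}\end{cases}$$
Now apply Lemma 2 and integrate (17). We use $e=1$ if $j$ is not rough, and $e\le L$ if $j$ is exceptional. In the remaining case, we use (22) for the nonresonant $\nu$, and $e\le L$ for the others. We obtain, w.h.p.,
$$\frac1\sigma\sup_{x\in I}\Big|\log\frac{R_{n,\lambda}(x)}{R_\lambda(x)}\Big|\le\max\Big\{1+2\eta,\ \ 2\eta L,\ \ (\sqrt d+2\eta)\frac L\Pi+\eta L\Big\}.$$
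Since $\sqrt d=\Pi/L$, the right side tends to $1$ as $\eta\downarrow0$. This proves (S).

**Proof of (ii).** Here $\theta=0$. For $r\ge3$, let $t_r:=\frac12+2^{-r}$, $\ell_r:=\exp(-4^r\sqrt r)$ and $\Gamma_r:=[t_r-\ell_r,t_r]$. Set $q:=2^{-r}$ on $\Gamma_r$, and $q:=1$ elsewhere. By (17),
$$e(x,\nu)=M_\nu(x)\,q(\mathbb F(x)+\nu)\le M_\nu(x).$$

If $2^{-m}\le\ell_r$, take $\mathbb F(x)=t_r-2^{-m-1}$ and let $\nu\downarrow2^{-m-1}$. Then $e(x,\nu)\to2^r$, so that $W_{m,j}\ge2^r$ for some $j$. Summing over the first $4^r$ such levels $m$, we get, for every $c>0$ and all large $r$,
$$\sum_mS_m(c)\ge4^r\exp\{-c^2(\sqrt r+1)\}.$$
The right side is unbounded in $r$. Hence $\kappa=\infty$.

We next bound $S_m(c)$ for a single $m$, with $c>1$. The indices $j$ for which $q$ is constant on $G_{m,j}$ have $W_{m,j}\le1$. There are $O(m)$ other indices.

Let $\rho_m$ be the largest $r$ with $\ell_r>2^{-m-3}$. The $\Gamma_r$ with $r>\rho_m$ have total length at most $2^{-m-2}$, so they fill at most half of any $\Delta(x,\nu)$ with $\nu\ge2^{-m-1}$. It follows that $W_{m,j}\le2^{\rho+1}$, where $\rho$ is the largest $r\le\rho_m$ such that $\Gamma_r$ meets $G_{m,j}$, and $\rho=0$ if there is none. If $\rho\ge3$ and $q$ is not constant on $G_{m,j}$, then $G_{m,j}$ contains an endpoint of $\Gamma_\rho$. This allows $O(1)$ indices for each $\rho$. Therefore
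$$S_m(c)\le2^{m(1-c^2)}+O(m)\,2^{-m/4}+O(1)\sum_{i\ge0}2^{-4^iy_m},\qquad y_m:=\frac m{4^{\rho_m+1}}.$$
Since $\rho_m\to\infty$ and $(m+3)\log2>4^{\rho_m}\sqrt{\rho_m}$, we have $y_m\to\infty$. Thus $S_m(c)\to0$ for every $c>1$.

When $a_n=b_n$, the set $\mathcal M_n$ has at most four elements. Lemma 4 then gives $T_n(\lambda_n)\le1+o_{\mathbb P}(1)$ for every admissible sequence. Together with (6), this proves (S). □
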